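# THE PRICE OF POINTWISE ADAPTATION IN ONE-PARAMETER LIKELIHOOD MODELS WITH APPLICATIONS TO LOG-CONCAVE NOISE

Claude

*Autonomous unpublished manuscript*

This paper determines when one estimate can attain the pointwise accuracies of a whole ordered family of local models. The observations are independent and follow any known, weakly continuous one-parameter family. No densities or moments are required. For local constant models, we give a condition on Rényi divergences which is necessary and sufficient for an "oracle" inequality under small modeling bias. The equivalence holds up to constant factors in the window sizes and in the admitted bias, and up to a change of the risk constant. A stagewise procedure attains the bound and also applies to local polynomial models.

As an application, we find the pointwise adaptive rate over Hölder classes in univariate equidistant regression for every known log-concave noise. Lepski's logarithm is one end of a scale: the loss in sample size can be any power $(\log n)^\gamma$ with $0\le\gamma\le1$. We characterize the log-concave laws with no loss. Outside this class, adaptation can be free for a noise density that is positive almost everywhere, while finite Fisher information forces the full logarithm outside a thin set of sample sizes.

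**1. Introduction.** This paper studies how much accuracy is lost at a point when the size of the neighborhood on which a local parametric model holds is unknown. Our main application is regression with a noise law that need not be regular.

Lepski [11] discovered that pointwise adaptation in Gaussian noise costs a logarithmic factor. Brown and Low [3] explained this by a constrained risk inequality, and Cai and Low [4] described the cost for convex classes in the Gaussian model. Procedures with a logarithmic loss were given by Lepski, Mammen and Spokoiny [12], Goldenshluger and Nemirovski [8] and Spokoiny and Vial [16]. Belomestny and Spokoiny [1] introduced stagewise aggregation for exponential families whose Fisher information is bounded above and below. They proved an oracle inequality up to a logarithm and argued indirectly, from known rate bounds, that this factor is needed. The logarithm also appears in robust regression (Reiß, Rozenholc and Cuenod [15], Chichignoud and Lederer [5]) and in regression with one-sided errors (Jirak, Meister and Reiß [9]). We know of no result which determines the price for a general family of distributions.

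Our answer rests on an asymmetry between two errors. Let a window have accuracy $b_k$, and let the largest window have accuracy $b_K$. The smaller window may reject the true value only with a probability polynomially small in $b_K/b_k$. It need only reject a false value, a few multiples of $b_k$ away, with a fixed probability. The information suited to this task is

$$
\mathscr D_\lambda(P,Q)=-\log\int (dP)^{1-\lambda}(dQ)^{\lambda},\qquad \lambda\approx 1/\log(b_k/b_K).
$$

Estimation in a known window is governed by $\lambda=1/2$. The price of adaptation, as a factor in the sample size, is thus $\mathscr D_{1/2}/\mathscr D_\lambda$. This ratio is of order $1/\lambda$ in the Gaussian case. In general its order can lie anywhere between $1$ and $1/\lambda$.

Theorems 5.3 and 5.4 turn this observation into a necessary and sufficient condition. For squared loss and local constant models, they have the following consequence. If any estimate satisfies the oracle inequality, then so does our procedure, with windows 25 times larger, half the admitted bias and a different risk constant. Apart from weak continuity, nothing is assumed about the family.

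Several ingredients are classical. Estimation by tests between points of a net is due to Le Cam [10] and Birgé [2]. Tests between convex sets are obtained from a saddle point in Goldenshluger, Juditsky and Nemirovski [7]. Pensia, Jog and Loh [13] showed that divergences of the above type describe testing between two simple hypotheses with unequal errors. Our selection rule refines the intersection of confidence sets in [8], and its analysis follows the division into "propagation" and "stability" in [1].

The family is assumed known throughout. We seek neither sharp constants nor fast computation. The general converse is proved for local constant models, and the lower bounds for Hölder classes of all orders are proved separately.

Section 2 introduces the model and the local tests. Section 3 describes the procedure. Section 4 states the results for regression, whose proofs are in the Appendix. Section 5 contains the oracle inequality and its converse.

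**2. Local modeling for an arbitrary family.** We observe independent real variables

$$
Y_i\sim P_{f_i},\qquad f_i=f(X_i),\qquad i=1,\dots,n.
$$

The design points $X_i$ are fixed and distinct, and may lie in any space. The values $f_i$ belong to a set $U\subseteq\mathbb R$. Our only condition on the family is the following.

(A1) The set $U$ is closed and the map $u\mapsto P_u$ is weakly continuous.

EXAMPLE 2.1 (*Additive noise*). Let $U=\mathbb R$ and let $P_u$ be the law of $u+\xi$. Then (A1) holds for every distribution of $\xi$.

EXAMPLE 2.2 (*Monotone likelihood ratio*). We call the family *monotone* if $U$ is an interval and, for $u>u'$, the ratio $dP_u/dP_{u'}$ has a nondecreasing version with values in $[0,\infty]$. Such a family is stochastically increasing. Examples are additive noise with a log-concave density and natural exponential families, including the Bernoulli family on $[0,1]$ and the Poisson family on $[0,\infty)$.

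2.1. *Localization.* Fix windows $W_1\subseteq\dots\subseteq W_K\subseteq\{1,\dots,n\}$ of sizes $N_1,\dots,N_K$. Typically they consist of the nearest neighbors of a point $x$. Each window has a target accuracy $b_k>0$. The local model is $f_i\approx\Psi_i^\top\theta$ with given vectors $\Psi_i\in\mathbb R^p$.

(A2) We have $b_{k+1}\le b_k/2$ for $k<K$. The vectors $\Psi_i$, $i\in W_1$, span $\mathbb R^p$, and the set $\Theta=\{\theta:\Psi_i^\top\theta\in U\text{ for all }i\in W_K\}$ is nonempty.

Define

$$
\|v\|_k=b_k^{-1}\max_{i\in W_k}|\Psi_i^\top v|,\qquad q_k=\max_{v\ne0}\frac{\|v\|_K}{\|v\|_k}.
$$

These norms increase with $k$, and $q_k\ge 2^{K-k}$. In the *local constant* model we have $p=1$, $\Psi_i=1$, $\|v\|_k=|v|/b_k$ and $q_k=b_k/b_K$.

2.2. *Information.* The quantity $\mathscr D_\lambda$ is $\lambda$ times the Rényi divergence of order $1-\lambda$. It is nonnegative and additive over product measures. We record three standard properties.

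LEMMA 2.1. *Let $0<\lambda\le\lambda'\le1/2$ and let $B$ be an event. Then*

$$
(\lambda/\lambda')\,\mathscr D_{\lambda'}(P,Q)\le\mathscr D_\lambda(P,Q)\le2\mathscr D_{\lambda'}(P,Q),\tag{2.1}
$$

$$
e^{-\mathscr D_\lambda(P,Q)}\le P(B)^{1-\lambda}Q(B)^\lambda+P(B^c)^{1-\lambda}Q(B^c)^\lambda,\tag{2.2}
$$

$$
e^{-\mathscr D_\lambda(P,Q)}=\inf_T\bigl\{(1-\lambda)E_Pe^{-\lambda T}+\lambda E_Qe^{(1-\lambda)T}\bigr\}.\tag{2.3}
$$

*The infimum may be taken over bounded measurable or over bounded continuous functions.*

PROOF. Hölder's inequality gives (2.2). It also shows that $\lambda\mapsto\mathscr D_\lambda$ is concave on $(0,1)$. Since this function is nonnegative, $\mathscr D_\lambda/\lambda$ is nonincreasing and $\mathscr D_\lambda/(1-\lambda)$ is nondecreasing. This gives (2.1).

By the inequality between the weighted arithmetic and geometric means, the expression in braces is at least $e^{-\mathscr D_\lambda}$. If $T$ is $\log(dP/dQ)$ truncated at $\pm M$, the excess is at most $2e^{-\lambda M}$. This $T$ can be approximated in $L^1(P+Q)$ by continuous functions bounded by $M$. □

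For $u\in U$, let $\mathscr M(u,b)$ be the set of mixtures $\int P_v\,\mu(dv)$, where $\mu$ is a probability measure on $U\cap[u-b,u+b]$. By (A1), this set is convex and weakly compact. Put

$$
\mathscr D_\lambda(u,u';b)=\inf\{\mathscr D_\lambda(P,Q):P\in\mathscr M(u,b),\ Q\in\mathscr M(u',b)\}.
$$

The inequalities (2.1) pass to this infimum. For monotone families the mixtures play no role.

LEMMA 2.2. *Let the family be monotone and let $|u-u'|>2b$. Let $\bar u$ and $\bar u'$ be obtained by moving $u$ and $u'$ a distance $b$ toward each other. Then $\mathscr D_\lambda(u,u';b)=\mathscr D_\lambda(P_{\bar u},P_{\bar u'})$.*

PROOF. In (2.3), take $T=\log(dP_{\bar u}/dP_{\bar u'})$ truncated at $\pm M$. This function is monotone. By stochastic ordering, the expression in braces is maximized over $\mathscr M(u,b)\times\mathscr M(u',b)$ at $(P_{\bar u},P_{\bar u'})$. Now let $M\to\infty$. □

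2.3. *Local tests under "small modeling bias."* For $i\in W_K$, put $b(i)=b_j$, where $W_j$ is the first window containing $i$. We write $f\in\mathscr F_k(\theta,\delta)$ if

$$
|f_i-\Psi_i^\top\theta|\le\delta\, b(i)\qquad\text{for all }i\in W_k.\tag{2.4}
$$

Thus each layer $W_j\setminus W_{j-1}$ with $j\le k$ may depart from the model by the accuracy of its own window. Outside $W_k$ the function is arbitrary. This is a sup-norm counterpart of the small modeling bias condition of [1]. In the local constant model it holds with $\theta=f(x)$ whenever $|f_i-f(x)|\le\delta b_k$ on $W_k$.

For $\theta,\theta'\in\Theta$ with $t=\|\theta-\theta'\|_k>1$, define

$$
I_k(\theta,\theta')=\sum_{i\in W_k}\mathscr D_{\lambda_k(t)}\bigl(\Psi_i^\top\theta,\Psi_i^\top\theta';b(i)\bigr),\qquad
\lambda_k(t)=\frac{\log t}{2\log(tq_k)}.
$$

Note that $\lambda_k(t)\le1/2$ and that $\lambda_k(t)$ is nondecreasing in $t$.

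THEOREM 2.3. *Assume* (A1) *and* (A2). *Let $a>0$ and $I_k(\theta,\theta')>2a\log t$. Then there is an event $B$, determined by the observations in $W_k$, such that*

$$
\mathbf P_f(B)\le(tq_k)^{-a}\quad\text{for }f\in\mathscr F_k(\theta',1),\qquad
\mathbf P_f(B^c)\le t^{-a}\quad\text{for }f\in\mathscr F_k(\theta,1).
$$

When $B$ occurs, we say that *$\theta$ rejects $\theta'$* at stage $k$.

PROOF. Write $\lambda=\lambda_k(t)$. Choose real numbers $c_i$, each strictly smaller than the corresponding term of $I_k$, with $\sum_i c_i\ge2a\log t$.

Fix $i$, and let $(P,Q)$ range over $\mathscr M(\Psi_i^\top\theta,b(i))\times\mathscr M(\Psi_i^\top\theta',b(i))$. For bounded continuous $T$, the expression in (2.3) is convex in $T$, and it is affine and continuous on this compact convex set. The minimax theorem [6] therefore allows us to exchange the infimum over $T$ and the maximum over $(P,Q)$. We obtain a function $T_i$ with $(1-\lambda)\alpha_1+\lambda\alpha_0\le e^{-c_i}$, where

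$$
\alpha_1=\sup_PE_Pe^{-\lambda T_i},\qquad\alpha_0=\sup_QE_Qe^{(1-\lambda)T_i}.
$$

Hence $\alpha_1^{1-\lambda}\alpha_0^\lambda\le e^{-c_i}$. Adding a constant to $T_i$ leaves this product unchanged, so we can arrange that $\alpha_0=\alpha_1\le e^{-c_i}$.

Let $\mathfrak z=2a\log(tq_k)$ and $B=\{\sum_{i\in W_k}T_i(Y_i)>\mathfrak z\}$. By independence and Markov's inequality, the first probability in the theorem is at most $e^{-(1-\lambda)\mathfrak z}\le(tq_k)^{-a}$. The second is at most $\exp(\lambda\mathfrak z-\sum_ic_i)\le t^{-a}$. □

**3. Description of the method.** Fix a power $r>0$. We seek an estimate $\widehat\theta$ such that $\mathbf E_f\|\widehat\theta-\theta\|_k^r$ is bounded by a constant for all $k$, $\theta$ and $f$ satisfying (2.4). Any payment for adaptation must then be contained in the numbers $b_k$, and the question is which sequences $(b_k)$ are possible.

3.1. *General setup.* The answer is given by the quantity

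$$
\mathfrak I(A)=\min_{k\le K}\ \inf\Bigl\{\frac{I_k(\theta,\theta')}{\log\|\theta-\theta'\|_k}:\ \theta,\theta'\in\Theta,\ \|\theta-\theta'\|_k\ge A\Bigr\},
$$

with $\inf\varnothing=\infty$. The procedure needs the following condition.

(A3) For some $A\ge2$ we have $\mathfrak I(A)>2a$, where $a=p+2r+1$.

Let $G_k$ be a maximal $1/2$-separated subset of $\Theta$ for the norm $\|\cdot\|_k$. Choose a map $\pi_k:\Theta\to G_k$ with $\|\pi_k\theta-\theta\|_k\le1/2$. By comparison of volumes, a ball of radius $t\ge1$ contains at most $(5t)^p$ points of $G_k$.

Under (A3), Theorem 2.3 supplies a test for every ordered pair of points of $G_k$ at distance at least $A$. The *score* of $u\in G_k$ is

$$
S_k(u)=\sup\bigl\{\lceil\|v-u\|_k\rceil:\ v\in G_k,\ \|v-u\|_k\ge A,\ v\text{ rejects }u\text{ at stage }k\bigr\},
$$

with $\sup\varnothing=0$. It takes values in $\{0,1,\dots,\infty\}$.

3.2. *Stagewise procedure.*

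1. *Initialization*: $\mathscr E_0=\Theta$.
2. *Stagewise reduction*: for $k=1,\dots,K$, let $\mathscr E_k$ be the set of minimizers of $S_k(\pi_k\theta)$ over $\theta\in\mathscr E_{k-1}$.
3. *Output*: choose $\widehat\theta\in\mathscr E_K$.

The sets $\mathscr E_k$ are nonempty. Each is a union of some of the countably many cells on which $(\pi_1,\dots,\pi_K)$ is constant. Taking a fixed representative of the first cell in $\mathscr E_K$ makes $\widehat\theta$ measurable.

Small windows have priority. A larger window can only choose among the values that the smaller ones have left.

3.3. *Choice of the parameters $b_k$.* Condition (A3) does not involve the unknown function, so the $b_k$ can be fixed in advance. For example, take standard Gaussian noise, the local constant model and $N_k\ge2N_{k-1}$. Here $\mathscr D_\lambda(P_u,P_{u'})=\lambda(1-\lambda)(u-u')^2/2$. For fixed $A\ge4$, Lemma 2.2 gives

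$$
\mathfrak I(A)\asymp\min_k\frac{N_kb_k^2}{1+\log(b_k/b_K)}.
$$

This is the familiar logarithmic payment. Other noise laws behave differently.

**4. Application to regression.** Let $Y_i=f(i/n)+\xi_i$, where the errors are independent with a known density $g$. We estimate $f(x)$ at a fixed $x\in[0,1]$. Let $\Sigma(\beta,L)$ consist of the functions whose derivative of order $\lceil\beta\rceil-1$ is Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Write

$$
\mathscr R_n(\widehat f,f)=\bigl(\mathbf E_f|\widehat f-f(x)|^r\bigr)^{1/r},\qquad
\mathscr R_n(\widehat f,\beta)=\sup_{f\in\Sigma(\beta,L)}\mathscr R_n(\widehat f,f),
$$

and denote the zero function by $f_0$. Here and in the Appendix, $\lesssim$ and $\asymp$ refer to large $n$ or small $s$. Their constants may depend on $g$ and on the fixed parameters. Put

$$
D_\lambda(s)=-\log\int g(y-s)^{1-\lambda}g(y)^\lambda\,dy,\qquad H(s)=D_{1/2}(s),\qquad H_n(s)=\min_\pm D_{1/\log n}(\pm s).
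$$

For log-concave $g$, define $\varphi_n=\varphi_n(\beta)$ and $\psi_n=\psi_n(\beta)$ by

$$
n\varphi_n^{1/\beta}H(\varphi_n)=1,\qquad n\psi_n^{1/\beta}H_n(\psi_n)=1.
$$

For large $n$, each equation has a unique positive root.

THEOREM 4.1. *Let $g$ be any log-concave density.*

(a) *The minimax risk satisfies $\inf_{\widehat f}\mathscr R_n(\widehat f,\beta)\asymp\varphi_n(\beta)$.*

(b) *For every integer $\ell\ge0$ there is an estimate, depending only on $g$, $\ell$ and $r$, with $\mathscr R_n(\widehat f,\beta)\lesssim\psi_n(\beta)$ for every $0<\beta\le\ell+1$ and every $L>0$.*

(c) *If an estimate satisfies $\mathscr R_n(\widehat f,f_0)\le n^{-\eta}\psi_n(\beta)$ for some $\eta>0$, then $\mathscr R_n(\widehat f,\beta)\gtrsim\psi_n(\beta)$. In particular, this conclusion holds whenever $\mathscr R_n(\widehat f,\beta')\le n^{o(1)}\varphi_n(\beta')$ for some $\beta'>\beta$.*

So $\psi_n$ is the adaptive rate, and the ratio $H/H_n$ is the loss in sample size. The next result says exactly when nothing is lost.

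THEOREM 4.2. *Let $g$ be log-concave and let $0<\beta<\beta'$. One estimate can attain the minimax rates on both $\Sigma(\beta,L)$ and $\Sigma(\beta',L)$ if and only if the support of $g$ is a bounded interval $[e_-,e_+]$ and*

$$
\min\{\mathbf P(\xi<e_-+s),\ \mathbf P(\xi>e_+-s)\}\gtrsim H(s)\qquad\text{as }s\downarrow0.\tag{4.1}
$$

*In that case $\psi_n\asymp\varphi_n$ for every smoothness.*

EXAMPLE 4.1. For Gaussian noise we recover $\psi_n\asymp(\log n/n)^{\beta/(2\beta+1)}$. For standard exponential noise and $s>0$, we have $D_\lambda(s)=\lambda s$ and $D_\lambda(-s)=(1-\lambda)s$. Hence $\psi_n\asymp(\log n/n)^{\beta/(\beta+1)}$, in agreement with [9]. Uniform noise satisfies (4.1), as one expects from the existence of short confidence intervals with coverage one.

EXAMPLE 4.2 (*Intermediate prices*). Let $g$ be continuous, symmetric and supported on $[-1,1]$. With $w=1-|y|$, let $g(y)$ be proportional to $w\exp\{m(\log(1/w))\}$ for $w\le e^{-\tau_0}$ and constant for larger $w$. Assume that $|m'|,|m''|\le1/4$ on $[\tau_0,\infty)$. Then $g$ is log-concave, and uniformly in $\lambda\le1/2$,

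$$
D_\lambda(\pm s)\asymp s^2\Bigl\{e^{m(\tau)}+\lambda\int_{\tau_0}^{\tau}e^{m(v)}\,dv\Bigr\},\qquad\tau=\log(1/s).\tag{4.2}
$$

For $m(\tau)=\tau^{1-\gamma}$, with $0<\gamma\le1$ and $\tau_0$ large, this gives

$$
\psi_n(\beta)/\varphi_n(\beta)\asymp(\log n)^{\gamma\beta/(2\beta+1)}.\tag{4.3}
$$

The loss in sample size is $(\log n)^\gamma$. For $m(\tau)=\tau/4$ there is no loss.

Without log-concavity, free adaptation does not require a bounded support.

EXAMPLE 4.3 (*No price with equivalent laws*). Let $g(y)$ be proportional to $1$ for $|y|\le1$ and to $(|y|-1)e^{-|y|}$ for $|y|>1$. All its shifts are mutually absolutely continuous. Nevertheless, for any compact interval of values $\beta>0$, one estimate attains the minimax rate $n^{-\beta/(\beta+1)}$ for every $\beta$ in the interval.

In the opposite direction, finite Fisher information alone forces the logarithm. No shape condition and no bound on a Kullback–Leibler or $\chi^2$ divergence is needed.

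THEOREM 4.3. *Let $\sqrt g$ be absolutely continuous with derivative in $L^2(\mathbb R)$. Fix $\beta,\eta>0$ and put $s_n=(\log n/n)^{\beta/(2\beta+1)}$. There is a set $\mathscr N\subset\{2,3,\dots\}$ with*

$$
\sum_{n\in\mathscr N}\frac1{n\log n}<\infty
$$

*such that every estimate with $\mathscr R_n(\widehat f,f_0)\le n^{-\eta}s_n$ satisfies $\mathscr R_n(\widehat f,\beta)\gtrsim s_n$ for $n\notin\mathscr N$. The exceptional set cannot be omitted in general, even for log-concave $g$.*

**5. Theoretical properties of the method.** We first show that the true parameter is rarely removed while the local model is valid. We then show that later stages cannot spoil the accuracy already reached. These two facts give the oracle inequality, after which we prove its converse. In this section, $C$ depends only on $p$ and $r$.

5.1. *"Propagation" under "small modeling bias."* Fix $\theta\in\Theta$ and write $u_j=\pi_j\theta$. Define

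$$
F_j=\sup\{\|v-u_j\|_j:\ v\in G_j,\ \|v-u_j\|_j\ge A,\ u_j\text{ does not reject }v\text{ at stage }j\},
$$

with $\sup\varnothing=0$, and put $M_j=1+\max\{A,S_j(u_j),F_j\}$.

THEOREM 5.1. *Assume* (A1)–(A3) *and let $f\in\mathscr F_k(\theta,1/2)$. Then, for every $j\le k$,*

$$
\mathbf P_f(S_j(u_j)>0)\le Cq_j^{-a},\qquad\mathbf E_fM_j^{2r}\le CA^{2r}.
$$

PROOF. For $i\in W_j$ we have $|\Psi_i^\top(u_j-\theta)|\le b_j/2\le b(i)/2$. Hence $f\in\mathscr F_j(u_j,1)$. Splitting $G_j$ into dyadic shells gives, for $t\ge1$,

$$
\sum_{v\in G_j:\ \|v-u_j\|_j\ge t}\|v-u_j\|_j^{-a}\le\sum_{l\ge0}(5\cdot2^{l+1}t)^p(2^lt)^{-a}\le Ct^{-2r-1}.
$$

By Theorem 2.3, a point $v$ rejects $u_j$ with probability at most $(q_j\|v-u_j\|_j)^{-a}$. Summing over $v$ proves the first bound.

Also, $u_j$ fails to reject $v$ with probability at most $\|v-u_j\|_j^{-a}$. Therefore $\mathbf P_f(M_j>t+2)\le Ct^{-2r-1}$ for $t\ge A$. Integration gives the second bound. □

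5.2. *"Stability" and the "oracle" result.* The next statement holds for every realization of the data.

THEOREM 5.2. *If $S_l(u_l)=0$ for all $l<j$, then $\|\widehat\theta-\theta\|_j\le M_j$.*

PROOF. By induction, $\theta\in\mathscr E_{j-1}$. Since $\widehat\theta\in\mathscr E_j$, the point $v=\pi_j\widehat\theta$ satisfies $S_j(v)\le S_j(u_j)$. Suppose that $\|v-u_j\|_j\ge A$. If $u_j$ rejects $v$, then $\|v-u_j\|_j\le S_j(v)\le S_j(u_j)$. Otherwise, $\|v-u_j\|_j\le F_j$. In every case $\|v-u_j\|_j\le M_j-1$, and the triangle inequality finishes the proof. □

THEOREM 5.3. *Assume* (A1)–(A3). *For all $k\le K$, $\theta\in\Theta$ and $f\in\mathscr F_k(\theta,1/2)$,*

$$
\mathbf E_f\|\widehat\theta-\theta\|_k^r\le CA^r.
$$

PROOF. Apply Theorem 5.2 at the first $j<k$ with $S_j(u_j)>0$, or at $j=k$ if there is none. Since $\|\cdot\|_k\le\|\cdot\|_K\le q_j\|\cdot\|_j$,

$$
\|\widehat\theta-\theta\|_k^r\le M_k^r+\sum_{j<k}q_j^rM_j^r\,\mathbf 1(S_j(u_j)>0).
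$$

By Theorem 5.1 and the Cauchy–Schwarz inequality, the expectation is at most $CA^r(1+\sum_{j<k}q_j^{r-a/2})$. The last sum is at most one, because $r-a/2\le-1$ and $q_j\ge2^{K-j}$. □

5.3. *Necessity of the information condition.* We now show that no other method can do essentially better.

THEOREM 5.4. *Assume* (A1) *and* (A2) *in the local constant model. Suppose that, for some $R\ge1$, an estimate $\breve\theta$ satisfies*

$$
\mathbf E_f|\breve\theta-\theta|^r\le(Rb_k)^r\qquad\text{for all }k\le K,\ \theta\in U,\ f\in\mathscr F_k(\theta,1).\tag{5.1}
$$

*Then $\mathfrak I(A)\ge r/4$ for $A=2^{4/r}(2R)^2$.*

PROOF. Fix $k$ and $\theta,\theta'$ with $t=|\theta-\theta'|/b_k\ge A$, and write $\lambda=\lambda_k(t)$. For $i\in W_k$, take arbitrary $P^{(i)}\in\mathscr M(\theta,b(i))$ and $Q^{(i)}\in\mathscr M(\theta',b(i))$. For $i\notin W_k$, put $P^{(i)}=Q^{(i)}=P_{\theta'}$. Let $P$ and $Q$ be the product measures.

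Then $P$ is a mixture of laws $\mathbf P_f$ with $f\in\mathscr F_k(\theta,1)$, while $Q$ is a mixture of laws with $f\in\mathscr F_K(\theta',1)$. For the event $B=\{|\breve\theta-\theta|<|\theta-\theta'|/2\}$, Markov's inequality and (5.1) give

$$
P(B^c)\le(2R/t)^r,\qquad Q(B)\le\bigl(2R/(tq_k)\bigr)^r.
$$

We have $(tq_k)^\lambda=t^{1/2}$, $\lambda\le1/2$ and $1\le2R\le t$. Hence (2.2) yields

$$
e^{-\mathscr D_\lambda(P,Q)}\le Q(B)^\lambda+P(B^c)^{1-\lambda}\le2(2R/t)^{r/2}\le t^{-r/4}.
$$

By additivity, $\sum_{i\in W_k}\mathscr D_\lambda(P^{(i)},Q^{(i)})\ge(r/4)\log t$. Taking the infimum in each coordinate proves the claim. □

COROLLARY 5.5. *Under the assumptions of Theorem 5.4, multiply every window size by an integer $\mathfrak m>16(1+1/r)$, keeping the $b_k$ unchanged. For the enlarged windows, the procedure of Section 3 satisfies*

$$
\mathbf E_f|\widehat\theta-\theta|^r\le C(R^2b_k)^r\qquad\text{for all }k\le K,\ \theta\in U,\ f\in\mathscr F_k(\theta,1/2).
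$$

PROOF. The enlargement multiplies $\mathfrak I(A)$ by $\mathfrak m$. Since $\mathfrak mr/4>4(r+1)=2a$, Theorem 5.3 applies. □

REMARK 5.1. For a general family, the proof of Theorem 5.4 uses the bias that (2.4) admits in the inner layers. For monotone families, the converse already follows from step functions with no bias at all. The criterion then does not depend on this feature of (2.4).

COROLLARY 5.6. *Assume* (A1) *and* (A2) *in the local constant model. Let the family be monotone and let $N_k\ge2N_{k-1}$. Suppose that the bound in* (5.1) *holds merely for those $f$ which equal $\theta$ on $W_k$ and are constant outside $W_k$. Then $\mathfrak I(A+2)\ge r/32$, with $A$ as in Theorem 5.4.*

PROOF. Let $t=|\theta-\theta'|/b_k\ge A+2$. Move $\theta$ and $\theta'$ a distance $b_k$ toward each other, obtaining $\bar\theta$ and $\bar\theta'$. The proof of Theorem 5.4, applied to this pair with $P^{(i)}=P_{\bar\theta}$ and $Q^{(i)}=P_{\bar\theta'}$ on $W_k$, gives

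$$
N_k\mathscr D_{\lambda_k(t-2)}(P_{\bar\theta},P_{\bar\theta'})\ge(r/4)\log(t-2)\ge(r/8)\log t.
$$

At least $N_k/2$ indices in $W_k$ have $b(i)=b_k$. Lemma 2.2 and (2.1) now give $I_k(\theta,\theta')\ge(r/32)\log t$. □

## APPENDIX: PROOFS FOR SECTION 4

We begin with an upper and a lower bound that hold for any noise density. Fix $\ell\ge0$ and put $N_0=8(\ell+1)$. Let $W_k$ consist of the $N_k$ design points nearest to $x$. Take $\Psi_i=(1,X_i-x,\dots,(X_i-x)^\ell)^\top$, and let $\widehat f$ be the first coordinate of $\widehat\theta$.

LEMMA A.1. *Let $b_k=2^{1-k}b_1$, $N_1\ge N_0$, $N_{k+1}\ge2N_k$ and $N_K\le n$. Put $\lambda=1/\log n$; if $K=1$, one may instead put $\lambda=1/2$. Suppose that, for a fixed $\kappa>0$,*

$$
N_k\mathscr D_\lambda(u,0;b_k)\ge\kappa(|u|/b_k)^{1/2}\qquad\text{for all }k\le K\text{ and }|u|\ge8b_k.\tag{A.1}
$$

*Then, for large $n$,* (A3) *holds with $A$ depending only on $\kappa$, $\ell$ and $r$. Moreover, $\mathscr R_n(\widehat f,\beta)\lesssim b_k$ whenever $\beta\le\ell+1$ and $L(N_k/n)^\beta\le b_k/2$.*

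PROOF. The points of $W_k$ lie in $J=[x-N_k/n,x+N_k/n]$. By the Remez inequality, there is $c_\ell>0$ with the following property. For every nonzero polynomial $Q$ of degree at most $\ell$, the subset of $J$ where $|Q|<c_\ell\max_J|Q|$ has length at most $N_k/(8n)$. This subset consists of at most $\ell+1$ intervals, so it contains at most $N_k/4$ design points.

In particular, for $Q(y)=\sum_jv_j(y-x)^j$,

$$
|v_0|\le\max_J|Q|\le b_k\|v\|_k/c_\ell.\tag{A.2}
$$

Since $\max_{[0,1]}|Q|\lesssim n^\ell\max_J|Q|$ and $2^{K-1}\le n$, we get $q_k\le n^{\ell+2}$ for large $n$. Thus $\lambda_k(t)\ge1/\log n$ if $\log t\ge4(\ell+2)$ and $n$ is large. If $K=1$, then $\lambda_1(t)=1/2$.

Now let $t=\|\theta-\theta'\|_k$. At least $N_k/4$ indices have both $b(i)=b_k$ and $|\Psi_i^\top(\theta-\theta')|\ge c_\ell tb_k$. For large $t$, translation invariance, (2.1) and (A.1) give

$$
I_k(\theta,\theta')\ge\kappa(c_\ell t)^{1/2}/8.
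$$

This proves (A3) for large $A$. Under the last condition of the lemma, the Taylor coefficients $\theta$ of $f$ at $x$ satisfy $f\in\mathscr F_k(\theta,1/2)$. Apply Theorem 5.3 and (A.2). □

LEMMA A.2. *There is $c_0=c_0(\beta,L)\in(0,1]$ with the following property. Let $s=s(n)\to0$ with $ns^{1/\beta}\ge1$. Fix $c\in(0,c_0]$, choose signs $\sigma=\sigma(n)$, and put*

$$
\varepsilon_n(\lambda)=3ns^{1/\beta}\sup_{0\le v\le cs}D_\lambda(\sigma v).
$$

(i) *If $\varepsilon_n(1/2)$ is bounded, every estimate has $\mathscr R_n(\widehat f,\beta)\gtrsim s$.*

(ii) *Along those $n$ for which $\varepsilon_n(1/\log n)\le\eta r/2$, the bound $\mathscr R_n(\widehat f,f_0)\le n^{-\eta}s$ implies $\mathscr R_n(\widehat f,\beta)\gtrsim s$.*

PROOF. Let $\chi$ be a smooth function supported on $[-1,1]$ with $0\le\chi\le\chi(0)=1$. For small $c_0$, the function $f_1(y)=\sigma cs\,\chi((y-x)/s^{1/\beta})$ belongs to $\Sigma(\beta,L)$. It is nonzero at no more than $3ns^{1/\beta}$ design points. With $B=\{|\widehat f|\ge cs/2\}$, inequality (2.2) gives

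$$
e^{-\varepsilon_n(\lambda)}\le\mathbf P_{f_0}(B)^\lambda+\mathbf P_{f_1}(B^c)^{1-\lambda}.
$$

In case (i), one of the two probabilities is bounded away from zero. In case (ii), the first term is at most $(2n^{-\eta}/c)^{r/\log n}$, which tends to $e^{-\eta r}<e^{-\eta r/2}$. So $\mathbf P_{f_1}(B^c)$ is bounded away from zero. □

PROOF OF THEOREM 4.1. The function $(y,s)\mapsto g(y-s)^{1-\lambda}g(y)^\lambda$ is log-concave. By Prékopa's theorem [14], its integral in $y$ is log-concave in $s$. So $D_\lambda$ is convex. It vanishes only at zero and is finite near zero. Consequently,

$$
H(ts)\ge tH(s),\qquad H_n(ts)\ge tH_n(s)\qquad(t\ge1,\ s>0).\tag{A.3}
$$

Fix $s_0>0$ with $H(s_0)\le1/2$. On $(0,s_0]$, the function $H$ is comparable to the squared Hellinger distance. The triangle inequality for that distance gives

$$
H(ts)\lesssim t^2H(s)\qquad(t\ge1,\ ts\le s_0).\tag{A.4}
$$

Hence $s^2\lesssim H(s)\lesssim s$. Since $H$ is even, (2.1) gives $2H/\log n\le H_n\le2H$. It follows that both roots exist, are unique and tend to zero, and that

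$$
\log(1/\varphi_n)\asymp\log n,\qquad\varphi_n/2\le\psi_n\le\varphi_n\log n.\tag{A.5}
$$

For (b), put $b_k=2^{1-k}s_0$. Let $N_k$ be the least power of two not smaller than $N_0/H_n(b_k)$, and let $K$ be the last index with $N_K\le n$. Then $N_1\ge N_0$, and $N_{k+1}\ge2N_k$ by (A.3). If $|u|=tb_k$ with $t\ge8$, Lemma 2.2 and (A.3) give

$$
N_k\mathscr D_{1/\log n}(u,0;b_k)\ge N_kH_n((t-2)b_k)\ge t-2\ge\sqrt t.
$$

So (A.1) holds with $\kappa=1$. Given $\beta$ and $L$, put $M=2\max(N_0,L)$ and choose $k$ with $M\psi_n\le b_k<2M\psi_n$. By (A.3),

$$
N_k\le\frac{2N_0}{MH_n(\psi_n)}\le n\psi_n^{1/\beta}.
$$

Thus $k\le K$ and $L(N_k/n)^\beta\le b_k/2$. Lemma A.1 proves (b).

The upper bound in (a) follows in the same way from one window, with $b_1=M\varphi_n$, $N_1=\lceil N_0/H(b_1)\rceil$ and $\lambda=1/2$. The lower bound is Lemma A.2(i) with $s=\varphi_n$.

For (c), take $s=\psi_n$ and the sign at which the minimum defining $H_n(\psi_n)$ is attained. Convexity gives $\varepsilon_n(1/\log n)\le3c$, so Lemma A.2(ii) applies for small $c$.

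Finally, let $\beta'>\beta$ and $t=\varphi_n(\beta)/\varphi_n(\beta')\ge1$. Dividing the two defining equations and using (A.4), we get

$$
1\lesssim\varphi_n(\beta)^{1/\beta-1/\beta'}\,t^{2+1/\beta'}.
$$

By (A.5), $t$ is at least a positive power of $n$. Since $\psi_n\ge\varphi_n/2$, the last assertion of (c) follows. □

The remaining proofs use the identity

$$
1-e^{-D_\lambda(s)}=\int\bigl\{(1-\lambda)g_s+\lambda g-g_s^{1-\lambda}g^\lambda\bigr\},\qquad g_s=g(\cdot-s),\tag{A.6}
$$

whose integrand is nonnegative. For $z\ge1/4$,

$$
1-\lambda+\lambda z-z^\lambda\le\lambda(z-1-\log z)\le3\lambda(\sqrt z-1)^2.
$$

Also, $\int(\sqrt{g_s}-\sqrt g)^2\le2H(s)$. Split the integral according to whether $g_s>4g$, and put $\Lambda=g(\xi)/g(\xi+s)$. This gives

$$
1-e^{-D_\lambda(s)}\le6\lambda H(s)+\mathbf E(1-\Lambda^{-\lambda})\mathbf 1(\Lambda>4),\qquad\mathbf P(\Lambda>4)\le8H(s).\tag{A.7}
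$$

PROOF OF THEOREM 4.2. Assume (4.1). Inequality (2.2) with $B=(e_+,\infty)$ gives $D_\lambda(s)\ge\mathbf P(\xi>e_+-s)/2$ for all $\lambda\le1/2$. The other endpoint gives the corresponding bound for $-s$. So $H_n\gtrsim H$ uniformly in $n$. By (A.3) and (A.5), $\psi_n\asymp\varphi_n$, and Theorem 4.1(b) provides the estimate.

Conversely, suppose that both minimax rates are attained. By Theorem 4.1(c), $\psi_n(\beta)\le M\varphi_n(\beta)$ for some $M\ge1$. Therefore

$$
H_n(M\varphi_n)\ge H_n(\psi_n)\ge M^{-1/\beta}H(\varphi_n)\gtrsim H(2M\varphi_n).
$$

By (A.3), $\varphi_{n+1}/\varphi_n\to1$, so every small $s$ lies in some interval $[M\varphi_n,2M\varphi_n]$. Thus there are $\kappa>0$ and numbers $\lambda(s)\to0$ with

$$
1-e^{-D_{\lambda(s)}(\pm s)}\ge\kappa H(s)\qquad\text{for all small }s>0.
$$

Put $Z_s=\exp\{\kappa/(32\lambda(s))\}$, which tends to infinity. On the event $\{\Lambda\le Z_s\}$ we have $1-\Lambda^{-\lambda(s)}\le\kappa/32$. Hence (A.7) gives $\mathbf P(\Lambda>Z_s)\ge\kappa H(s)/2$ for small $s$.

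By log-concavity, $\Lambda$ is a nondecreasing function of $\xi$. So $\{\Lambda>Z_s\}=\{\xi>y_s\}$ almost surely, for some real $y_s$. With $\overline G(y)=\mathbf P(\xi>y)$, we obtain

$$
\kappa H(s)/2\le\overline G(y_s)\le8H(s),\qquad\overline G(y_s+s)\le\overline G(y_s)/Z_s.
$$

Since $H(s/2)\gtrsim H(s)$ and $Z_s\to\infty$, it follows that $\overline G(y_s+s)<\overline G(y_{s/2})$ for all small $s$. Thus $y_{s/2}<y_s+s$. Iteration gives $y_{s/2^j}<y_s+2s$ for every $j$, and therefore

$$
\overline G(y_s+2s)\le8H(s/2^j)\to0\qquad(j\to\infty).
$$

The support has a right endpoint $e_+\le y_s+2s$, and

$$
\mathbf P(\xi>e_+-2s)\ge\overline G(y_s)\gtrsim H(2s).
$$

Negative shifts give the same conclusion at the left endpoint. □

PROOF FOR EXAMPLE 4.2. For $w<e^{-\tau_0}$, the first two derivatives of $\log g$ in $w$ are $(1-m')/w>0$ and $-(1-m'-m'')/w^2<0$. So $g$ is log-concave.

Split the integral (A.6) into three regions.

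- Within distance $2s$ of the endpoints, the total mass of $g$ and $g_s$ is of order $s^2e^{m(\tau)}$. A fixed share of it lies where $g=0$, and there the integrand is $(1-\lambda)g_s$. This gives the first term of (4.2).
- For $2s<w<e^{-\tau_0}-s$, we have $|\log(g_s/g)|\asymp s/w$. The integrand is then of order $\lambda g\,s^2/w^2$, which gives the second term.
- The remaining central region contributes $O(\lambda s^2)$.

This proves (4.2).

For $m(\tau)=\tau^{1-\gamma}$, the integral in (4.2) is of order $\tau^\gamma e^{m(\tau)}$. When $\tau\asymp\log n$, we therefore have

$$
H(s)\asymp s^2e^{m(\tau)}(\log n)^\gamma,\qquad H_n(s)\asymp s^2e^{m(\tau)}.
$$

By (A.5), the values of $\tau$ at $\varphi_n$ and $\psi_n$ differ by $O(\log\log n)$, so the corresponding values of $m$ differ by $o(1)$. The defining equations now give (4.3). For $m(\tau)=\tau/4$, formula (4.2) gives $H_n\asymp H$. □

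PROOF FOR EXAMPLE 4.3. The function $\sqrt g$ is bounded and of bounded variation, so $H(s)\lesssim s$. Lemma A.2(i) gives the lower bound $n^{-\beta/(\beta+1)}$.

Let $\beta$ range over $[\beta_0,\ell+1]$, and fix $0<\eta<\beta_0/(\beta_0+1)$. Let $b_1$ be the largest power of two below $n^{-\eta}$. Put $b_k=2^{1-k}b_1$ and $N_k=1/b_k$, as long as $N_k\le n$. We verify (A.1). By symmetry, we may take $u=tb_k$ with $t\ge8$. Let $P\in\mathscr M(u,b_k)$, $Q\in\mathscr M(0,b_k)$ and $\lambda=1/\log n$.

First let $u\le n^{-\eta/4}$. The interval $B=(1+b_k,1+u-b_k)$ has $P(B)\asymp u$ and $Q(B)\lesssim u^2$. By (2.2),

$$
\mathscr D_\lambda(P,Q)\ge P(B)\bigl\{1-\lambda-(Q(B)/P(B))^\lambda\bigr\}\gtrsim u,
$$

because $(Q(B)/P(B))^\lambda\le e^{-\eta/4}+o(1)$. Hence $N_k\mathscr D_\lambda\gtrsim t$.

Now let $u>n^{-\eta/4}$, so that $t\ge n^{3\eta/4}$. For $B=(u/2,\infty)$, both $Q(B)$ and $P(B^c)$ are at most $\alpha=\mathbf P(\xi>3u/8)<1/2$. By (2.2),

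$$
\mathscr D_{1/2}(P,Q)\ge-\tfrac12\log\{4\alpha(1-\alpha)\}\gtrsim\min(u^2,u).
$$

By (2.1), $N_k\mathscr D_\lambda\gtrsim tn^{-\eta/4}/\log n\gtrsim\sqrt t$.

So (A.1) holds. The condition $L(N_k/n)^\beta\le b_k/2$ is met by some $b_k\asymp n^{-\beta/(\beta+1)}$, and Lemma A.1 applies. □

PROOF OF THEOREM 4.3. Write $\omega=\sqrt g$ and

$$
\omega^*(y)=\sup_{v>0}\frac1v\int_y^{y+v}|\omega'|.
$$

By the Hardy–Littlewood maximal inequality, $\omega^*\in L^2$. If $0<v\le s$ and $g(y)>4g(y+v)$, then $\omega(y)<2s\omega^*(y)$. For every such shift $v$, the probability $\mathbf P(\Lambda>4)$ is therefore at most

$$
V(s)=\int\omega^2\,\mathbf 1(\omega<2s\omega^*).
$$

The function $V$ is nondecreasing. By Fubini's theorem,

$$
\int_0^\infty V(s)s^{-3}\,ds\le2\int(\omega^*)^2<\infty.
$$

Since $s_{n-1}-s_n\asymp s_n/n$, this implies

$$
\sum_n\frac{V(s_n)}{ns_n^2}<\infty.\tag{A.8}
$$

We also have $H(v)\lesssim v^2$ and $ns_n^{1/\beta}=s_n^{-2}\log n$. Take $s=s_n$ and $\sigma=1$ in Lemma A.2. By (A.7), for large $n$,

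$$
\varepsilon_n(1/\log n)\le C_gc^2+6V(s_n)s_n^{-2}\log n,
$$

where $C_g$ depends only on $g$. Choose $c$ with $C_gc^2\le\eta r/4$. Let $\mathscr N$ be the set of $n$ for which the second term exceeds $\eta r/4$. By (A.8), $\sum_{n\in\mathscr N}1/(n\log n)<\infty$. Lemma A.2(ii) proves the lower bound outside $\mathscr N$.

For the last assertion, return to Example 4.2. Let $m$ have local maxima $m(\tau_j)=-j$ at $\tau_j=e^{j^2}$, and let it decrease away from these points at a fixed small slope, with the corners smoothed. Then $\int e^m<\infty$. So the Fisher information is finite and $\varphi_n\asymp n^{-\beta/(2\beta+1)}$.

Choose $n_j$ with $\varphi_{n_j}\asymp e^{-\tau_j}$, so that $\log n_j\asymp e^{j^2}$. By (4.2), $H_{n_j}(\varphi_{n_j})\gtrsim e^{-j}H(\varphi_{n_j})$. Hence (A.3) gives

$$
\psi_{n_j}\lesssim e^j\varphi_{n_j}=o(s_{n_j}).
$$

Take the estimate of Theorem 4.1(b) with $\ell+1>\beta$. By (A.5), it satisfies the hypothesis at $f_0$ for some $\eta>0$. Its risk over $\Sigma(\beta,L)$ is $o(s_n)$ along the sequence $(n_j)$. □

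## REFERENCES

[1] BELOMESTNY, D. and SPOKOINY, V. (2007). Spatial aggregation of local likelihood estimates with applications to classification. *Ann. Statist.* **35** 2287–2311.

[2] BIRGÉ, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** 273–325.

[3] BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

[4] CAI, T. T. and LOW, M. G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* **33** 2311–2343.

[5] CHICHIGNOUD, M. and LEDERER, J. (2014). A robust, adaptive M-estimator for pointwise estimation in heteroscedastic regression. *Bernoulli* **20** 1560–1599.

[6] FAN, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39** 42–47.

[7] GOLDENSHLUGER, A., JUDITSKY, A. and NEMIROVSKI, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Stat.* **9** 1645–1712.

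[8] GOLDENSHLUGER, A. and NEMIROVSKI, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6** 135–170.

[9] JIRAK, M., MEISTER, A. and REISS, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* **42** 1970–2002.

[10] LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

[11] LEPSKI, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

[12] LEPSKI, O., MAMMEN, E. and SPOKOINY, V. (1997). Optimal spatial adaptation to inhomogeneous smoothness: An approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25** 929–947.

[13] PENSIA, A., JOG, V. and LOH, P.-L. (2024). The sample complexity of simple binary hypothesis testing. In *Proceedings of the 37th Conference on Learning Theory*.

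[14] PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

[15] REISS, M., ROZENHOLC, Y. and CUENOD, C.-A. (2009). Pointwise adaptive estimation for robust and quantile regression. arXiv:0904.0543.

[16] SPOKOINY, V. and VIAL, C. (2009). Parameter tuning in pointwise adaptation using a propagation approach. *Ann. Statist.* **37** 2783–2807.
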